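\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\def\R{\mathbb{R}}
\def\cC{\mathcal{C}}
\def\cE{\mathcal{E}}
\def\cK{\mathcal{K}}
\def\cY{\mathcal{Y}}
\def\eps{\varepsilon}
\def\d{\partial}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{\bf On the slack needed by maximum variance unfolding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
Maximum Variance Unfolding (MVU) was designed to preserve distances between neighbors, but its consistency is known only for the relaxation in which these distances may shrink freely. We ask how much of this freedom is needed. Suppose that squared distances between points at most $r$ apart may shrink by a fraction $\eps\ll r^2$. On every curved submanifold isometric to a convex set, the error is then at least of order $\min(1,r^4/\eps)$. In particular, MVU with equality constraints is inconsistent. The bound is attained on a large class that includes the Swiss roll, where MVU is consistent exactly when $\eps\gg r^4$. We also construct submanifolds whose thresholds are $r^3$ and $r^2$. The latter exist exactly in dimensions four and higher, because of Hilbert's theorem on nonnegative quartics.

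\section{Introduction}

In isometric manifold learning, we observe points on a submanifold $M\subset\R^p$ obtained by bending a domain $D\subset\R^d$ without stretching it, and we want their positions in $D$. Isomap \citep{isomap} does this by estimating geodesic distances. Maximum Variance Unfolding (MVU) \citep{wss} spreads the points out as far as possible while keeping the distance between any two neighbors fixed, and then applies Principal Components Analysis (PCA). The equality constraints are often softened with slack variables, or replaced with inequalities \citep{ws}.

The existing guarantees concern the version with inequalities. \citet{pg} relate it to shortest paths. \citet{acp} identify its large-sample limit and prove consistency when $D$ is convex and the neighborhood radius satisfies $(\log n/n)^{1/d}\ll r\ll1$. \citet{ajp} add an explicit error bound.

Less is known when distances are also bounded from below. Exact constraints can leave no room to move, as in the universally rigid lateration frameworks of \citet{zsy}. \citet{psst} observe on a circle that imposing geodesic distances exactly can prevent reconstruction. The closest quantitative work is that of \citet{jm}, who study a related semidefinite program with two-sided constraints for flat point clouds. In their application to manifolds, curvature is treated as noise of relative size $r^2$, and the resulting error bound does not tend to zero.

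We study how far the consistency theorem of \citet{acp} extends toward equality constraints, by allowing squared distances between neighbors to shrink by at most a fraction $\eps$. Flattening $M$ changes these squared distances by a fraction of order $r^2$, so one might expect the threshold to be $\eps\asymp r^2$. This turns out to be false in all dimensions $d\le3$.

In Section~\ref{sec:lower}, we prove the lower bound $\min(1,r^4/\eps)$. It holds for every curved $M$ and for every configuration that nearly preserves local distances, whatever algorithm produced it. In Section~\ref{sec:upper}, we show that MVU attains it for all curves and hypersurfaces, and whenever the curvature is nondegenerate. We also find the critical penalty for slack variables. In Section~\ref{sec:more}, we characterize the submanifolds that need $\eps\gtrsim r^2$, and give an explicit one whose threshold is $r^3$. Section~\ref{sec:disc} lists what remains open.

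\section{From inequalities to equalities}\label{sec:lower}

We work in the convex setting, where the relaxed algorithm is known to succeed.

\medskip\noindent{\bf Isometry assumption.}
$M=\phi(D)$, where $D\subset\R^d$ is compact and convex with nonempty interior, and $\phi$ is a $C^\infty$ map from an open convex neighborhood of $D$ to $\R^p$ with $\ip{\d_a\phi}{\d_b\phi}=\delta_{ab}$. On $D$, the map $\phi$ is injective and not affine.

\medskip\noindent{\bf Sampling assumption.}
$x_i=\phi(z_i)$, where $z_1,\dots,z_n$ are i.i.d.\ with a density bounded away from $0$ and $\infty$ on $D$. The radius $r=r_n$ satisfies $r\to0$ and $r/r^\dag\to\infty$, where $r^\dag=(\log n/n)^{1/d}$.

\medskip
A configuration is a tuple $Y=(y_1,\dots,y_n)$ of points of $\ell_2$. Thus its dimension is unrestricted, as in the semidefinite program that implements MVU. We regard $X=(x_i)$ and $Z=(z_i)$ as configurations. For $0\le\eps\le1$, let
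\[
\cY(\eps)=\big\{Y:\ (1-\eps)\|x_i-x_j\|^2\le\|y_i-y_j\|^2\le\|x_i-x_j\|^2\text{ whenever }\|x_i-x_j\|\le r\big\}.
\]
\begin{center}MVU with slack $\eps$\end{center}
\[
\text{Maximize}\quad\cE(Y):=\frac1{n(n-1)}\sum_{i\ne j}\|y_i-y_j\|^2\quad\text{subject to}\quad Y\in\cY(\eps).
\]
The original constraints correspond to $\eps=0$, and those of \citet{acp} to $\eps=1$. That paper also requires $y_i\in\R^p$. Our lower bounds are unaffected by this restriction, and we return to it in Section~\ref{sec:rank}.

Let $\tilde y_i\in\R^d$ be the scores of $y_i$ on the top $d$ principal components of $Y$, with ties broken arbitrarily. The error and the local stress of $Y$ are
\[
\err(Y)=\min_{\zeta\in{\rm Isom}(\R^d)}\frac1n\sum_i\|\zeta(\tilde y_i)-z_i\|,\qquad
s(Y)=\frac1{n^2r^{d+2}}\sum_{\|x_i-x_j\|\le r}|e_{ij}|,
\]
where $e_{ij}=\|y_i-y_j\|^2-\|x_i-x_j\|^2$. MVU is \emph{consistent} if the error of its solutions tends to zero almost surely.

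The positive constants $c,C$ may change from line to line, but do not depend on $n,r,\eps$ or $Y$. All our bounds hold with probability one for $n$ large enough, uniformly in $\eps$ and $Y$.

\begin{thm}\label{thm:lower}
There is $c>0$ such that every configuration with $s(Y)\le cr^2$ satisfies
\begin{equation}\label{lower}
\err(Y)\ge c\min\big(1,\ r^4/s(Y)\big).
\end{equation}
Also, if $\eps\le cr^2$, every $Y\in\cY(\eps)$ satisfies $\err(Y)\ge c\min(1,r^4/\eps)$.
\end{thm}

To prove this, we smooth $Y$ into a function $f$ on $D$. Small stress forces the second derivatives of $f$ to be as large as those of $\phi$, and it bounds the third derivatives. Such a function cannot be close to an affine one.

\subsection{Sampling and smoothing}

For $z\in D$ and $t\le1$, the set $D\cap B(z,t)$ has volume of order $t^d$. By Chernoff's bound, a union bound over dyadic radii and nets, and the Borel--Cantelli lemma, almost surely for $n$ large,
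\begin{equation}\label{count}
ct^d\le\frac1n\#\{i:\|z_i-z\|\le t\}\le Ct^d\qquad\text{for all }z\in D,\quad Cr^\dag\le t\le1 .
\end{equation}
Everything that follows is deterministic given \eqref{count}.

Since $c\|z-z'\|\le\|\phi(z)-\phi(z')\|\le\|z-z'\|$, there are at most $Cn^2r^d$ pairs of neighbors. Hence $s(Y)\le C\eps$ on $\cY(\eps)$, and the second claim of Theorem~\ref{thm:lower} follows from the first after decreasing $c$.

Cut the segment $[z_i,z_j]$ into pieces of length at most $r/4$, and move each division point to a nearest sample point. This gives a \emph{chain} from $z_i$ to $z_j$ with at most $C/r$ steps, each of length at most $r/2$, and of total length at most $\|z_i-z_j\|+Cr^\dag/r$. In particular, configurations in $\cY(1)$ have bounded diameter. As $X\in\cY(\eps)$, solutions exist.

Let $I(z)=\{i:\|z_i-z\|\le r/2\}$, so that any two points indexed by $I(z)$ are neighbors. We smooth by moving least squares \citep{wendland}.

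\begin{lem}\label{lem:weights}
Fix an integer $K\ge6$. There are smooth functions $w_1,\dots,w_n$ on $D$ such that $\sum_iw_i(z)q(z_i)=q(z)$ for all polynomials $q$ of degree at most $K$, and, for $|\alpha|\le K$,
\[
|\d^\alpha w_i(z)|\le\frac{C}{nr^{d+|\alpha|}}\,1_{\{i\in I(z)\}},\qquad
\|\d^\alpha(\phi_r-\phi)\|_\infty\le Cr^{K+1-|\alpha|},
\]
where $\phi_r=\sum_iw_ix_i$.
\end{lem}

\begin{proof}
Let $\pi$ be the vector of monomials of degree at most $K$. Let $\theta\ge0$ be smooth, supported in $B(0,1/2)$ and equal to $1$ on $B(0,1/3)$. With $v_i=(z_i-z)/r$, set
\[
G(z)=\frac1{nr^d}\sum_i\theta(v_i)\pi(v_i)\pi(v_i)^T,\qquad
w_i(z)=\frac{\theta(v_i)}{nr^d}\,\pi(0)^TG(z)^{-1}\pi(v_i).
\]
By convexity, $D\cap B(z,r/4)$ contains a ball of radius $cr$. For any unit vector $a$, the polynomial $a^T\pi((\cdot-z)/r)$ is therefore bounded away from zero on a ball of radius $cr$ centered in $D\cap B(z,r/4)$. By \eqref{count}, $G\succeq cI$ and $\|\d^\alpha G\|\le Cr^{-|\alpha|}$, which gives the first bound. Polynomials are reproduced because $\sum_iw_i\pi(v_i)=\pi(0)$. The second bound follows on subtracting from $\phi$ its Taylor polynomial of degree $K$ at the point considered.
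\end{proof}

\subsection{Bounds on the derivatives}

Given $Y$, write $f=\sum_iw_iy_i$ and $s=s(Y)$. If $a,a'\in\R^n$ each sum to zero, then
\begin{equation}\label{transfer}
\Big\langle\sum_ia_iy_i,\sum_ia_i'y_i\Big\rangle-\Big\langle\sum_ia_ix_i,\sum_ia_i'x_i\Big\rangle=-\frac12\sum_{i,j}a_ia_j'e_{ij}.
\end{equation}
When $Y\in\cY(\eps)$ and $a,a'$ are supported on one set $I(z)$, the right-hand side is at most $\eps r^2\|a\|_1\|a'\|_1$ in absolute value.

\begin{lem}\label{lem:gram}
For any $Y$ and $1\le|\alpha|,|\beta|\le3$,
\[
\int_D\big|\ip{\d^\alpha f}{\d^\beta f}-\ip{\d^\alpha\phi}{\d^\beta\phi}\big|\le C\big(s\,r^{2-|\alpha|-|\beta|}+r^4\big).
\]
If $Y\in\cY(\eps)$, the integrand is everywhere at most $C(\eps r^{2-|\alpha|-|\beta|}+r^4)$.
\end{lem}

\begin{proof}
Replacing $\phi$ with $\phi_r$ costs $Cr^4$. Since $\sum_iw_i=1$, we may take $a_i=\d^\alpha w_i(z)$ and $a_i'=\d^\beta w_i(z)$ in \eqref{transfer}. The remaining difference is then at most $C(nr^d)^{-2}r^{-|\alpha|-|\beta|}\sum_{i,j\in I(z)}|e_{ij}|$. This gives the pointwise bound. It also gives the integral bound, because a given pair lies in $I(z)$ only for $z$ in a set of volume at most $Cr^d$.
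\end{proof}

Next we turn a bound on the error into a bound on first derivatives. The sharp rate depends on the estimate being linear in $\err(Y)$.

\begin{lem}\label{lem:affine}
Fix a closed ball or box $B$ in the interior of $D$. For any $Y$, there is a $1$-Lipschitz affine map $f_0$ such that $g=f-f_0$ satisfies
\[
\|g\|_{H^1(B)}^2\le C\big(\err(Y)+s+r^4\big).
\]
\end{lem}

\begin{proof}
We have $\err(Y)=\frac1n\sum_i\|Uy_i+b-z_i\|$ for some $b\in\R^d$ and some linear $U:\ell_2\to\R^d$ of norm one. The vector field
\[
u(z)=Uf(z)+b-z=\sum_iw_i(z)(Uy_i+b-z_i)
\]
satisfies $\int_D\|u\|\le C\err(Y)$, because $\int_D|w_i|\le C/n$. In the Frobenius norm,
\[
\|\nabla f-U^*\|^2\le\|\nabla f\|^2+d-2\tr(U\nabla f)=(\|\nabla f\|^2-d)-2\operatorname{div}u .
\]
Integrate against a smooth $\chi\ge0$ equal to $1$ on $B$ and supported in the interior of $D$. The first term contributes at most $C(s+r^4)$ by Lemma~\ref{lem:gram}. The second contributes at most $C\err(Y)$, by integration by parts. Take $f_0$ with linear part $U^*$ and $\int_Bg=0$, and apply Poincar\'e's inequality.
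\end{proof}

\subsection{The lower bound: proof of \eqref{lower}}

Since $\phi$ is not affine, there are a unit vector $v$ and a ball $B$ as above on which $\d_v^2\phi\ne0$. Let $\chi\ge0$ be a nonzero smooth function supported in $B$. If $s\le cr^2$ with $c$ small, Lemma~\ref{lem:gram} gives
\[
\int\chi\|\d_v^2f\|^2\ge c_0>0,\qquad\int_D\|\d_v^2f\|^2\le C,\qquad\int_D\|\d_v^3f\|^2\le C(1+s/r^4).
\]
As $\d_v^2f=\d_v^2g$, integration by parts yields
\[
c_0\le-\int\ip{\d_vg}{\chi\,\d_v^3f+(\d_v\chi)\,\d_v^2f}\le C\|g\|_{H^1(B)}(1+s/r^4)^{1/2}.
\]
Squaring and using Lemma~\ref{lem:affine}, we obtain a constant $c_1>0$, independent of $c$, such that
\[
c_1\le(\err(Y)+s+r^4)(1+s/r^4)=\err(Y)(1+s/r^4)+(s/r^2+r^2)^2 .
\]
The last term is at most $c_1/2$ when $c$ and $r$ are small. This proves Theorem~\ref{thm:lower}.\qed

\subsection{Rigidity}

When the slack is small enough, the data do not move at all.

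\begin{prp}\label{prp:rigid}
Suppose that the vectors $\d^\alpha\phi(z)$, $1\le|\alpha|\le k$, span $\R^p$ at every $z\in D$. Then for each $Y\in\cY(\eps)$ there is an affine isometry $\zeta:\R^p\to\ell_2$ with $\max_i\|y_i-\zeta(x_i)\|\le C\sqrt\eps/r^k$.
\end{prp}

For the Swiss roll we can take $k=2$, so it stays rolled up when $\eps\ll r^4$. For any real-analytic $\phi$, the hypothesis holds for some $k$ by compactness, once $\R^p$ is replaced with the affine hull of $M$. On such a submanifold, \emph{MVU with equality constraints coincides with PCA}. This case $\eps=0$ is in the spirit of \citet{zsy}.

\begin{proof}
Let $\delta=\sqrt\eps/r^k$, which we may assume is at most $1$, and take $K\ge k+1$ in Lemma~\ref{lem:weights}. The pseudo-inverse of the matrix with columns $\d^\alpha\phi_r$, $1\le|\alpha|\le k$, is bounded in $C^1$. Call its rows $c_\alpha^T$, and set $v_i=\sum_\alpha(\d^\alpha w_i)c_\alpha\in\R^p$. Then
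\[
\sum_iv_i=0,\qquad\sum_ix_iv_i^T=I,\qquad\sum_i\big(\|v_i\|+r\|\nabla v_i\|\big)\le Cr^{-k}.
\]
Let $A(z)=\sum_iy_iv_i(z)^T$. By \eqref{transfer}, $\|A^*A-I\|\le C\delta^2$. Since $\sum_ix_i\d_av_i^T=0$, the same identity gives $\|\d_aA\|\le C\delta$. So $A$ stays within $C\delta$ of a fixed linear isometry $A_0$.

For $j\in I(z_i)$, the vector $y_j-y_i-A(z_i)(x_j-x_i)$ is a zero-sum combination of points of $Y$ indexed by $I(z_i)$, with coefficients of $\ell_1$ norm at most $Cr^{1-k}$. The same combination of points of $X$ vanishes. Hence \eqref{transfer} gives $\|y_j-y_i-A_0(x_j-x_i)\|\le C\delta r$. Summing along chains concludes the proof.
\end{proof}

\section{Matching convergence bounds}\label{sec:upper}

Whether Theorem~\ref{thm:lower} is sharp depends on the quartic form
\[
Q_z(v)=\|\d_v^2\phi(z)\|^2 .
\]
Differentiating $\ip{\d_a\phi}{\d_b\phi}=\delta_{ab}$ gives $\ip{\d_a\phi}{\d_{bc}\phi}=0$, and then $\ip{\d_{ab}\phi}{\d_{ce}\phi}=-\ip{\d_a\phi}{\d_{bce}\phi}$. The tensor $\ip{\d_{ab}\phi}{\d_{ce}\phi}$ is therefore symmetric in all four indices, and is the coefficient tensor of $Q_z$.

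For quartic forms $P$ and $Q$, let $\ip PQ$ be the inner product of their symmetric coefficient tensors. For $\xi\in\R^d$ and a quadratic form $q$ with matrix $(q_{ab})$, we have
\begin{equation}\label{pairing}
\ip P{(\xi\cdot v)^4}=P(\xi),\qquad\ip{q^2}{Q_z}=\Big\|\sum_{a,b}q_{ab}\d_{ab}\phi(z)\Big\|^2 .
\end{equation}
Let $\cC$ be the closed convex cone of sums of fourth powers of linear forms \citep{reznick}. By duality, $Q\in\cC$ if and only if $\ip PQ\ge0$ for all nonnegative $P\ne0$. It is interior to $\cC$ if and only if all these inequalities are strict.

We consider two types of submanifolds.
\begin{itemize}
\item {\em Flat normal bundle.} There is an orthonormal frame of normal vector fields whose derivatives are tangent to $M$. This covers all curves, all hypersurfaces such as the Swiss roll, and their products.
\item {\em Nondegenerate curvature.} $Q_z$ is interior to $\cC$ for all $z\in D$. For $d\le3$, this just says that the vectors $\d_{ab}\phi(z)$, $a\le b$, are linearly independent, by \eqref{pairing} and the theorem of Hilbert recalled in Section~\ref{sec:hilbert}.
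\end{itemize}

\begin{thm}\label{thm:upper}
If $M$ is of either type, every solution $\hat Y$ of MVU with slack $\eps\in(0,1]$ satisfies
\begin{equation}\label{upper}
\err(\hat Y)\le C\Big(\frac{r^4}\eps+r^2+\min\big(\eps,\,r^\dag/r\big)\Big).
\end{equation}
Consequently, $\err(\hat Y)\asymp\min(1,r^4/\eps)$ for $\eps\le cr^2$, and MVU is consistent if and only if $\eps/r^4\to\infty$.
\end{thm}

The consequences follow from \eqref{upper} and Theorem~\ref{thm:lower}. To prove \eqref{upper}, we append to the flat configuration a small, rapidly oscillating component in extra dimensions. It restores the curvature that flattening removed, at little cost in energy. The use of such oscillations goes back to \citet{nash}.

\subsection{From energy to error}

Set $\tau=\min(\eps+r^2,\ r^\dag/r)$.

\begin{lem}\label{lem:energy}
Every $Y\in\cY(\eps)$ satisfies $\err(Y)\le C\delta$, where $\delta=(\cE(Z)-\cE(Y))_+ +\tau$.
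\end{lem}

\begin{proof}
We first show that $\|y_i-y_j\|\le\|z_i-z_j\|+C\tau$. Chains give this with $r^\dag/r$ in place of $\tau$. For the other bound, $f$ is $(1+C\eps+Cr^4)$-Lipschitz by Lemma~\ref{lem:gram} and convexity, while \eqref{transfer} gives
\[
\|y_i-f(z_i)\|^2\le\|x_i-\phi_r(z_i)\|^2+C\eps r^2\le C(\eps+r^2)^2 .
\]

The numbers $\|z_i-z_j\|^2-\|y_i-y_j\|^2$ are thus at least $-C\tau$ and have average at most $\delta$. So their average absolute value is at most $C\delta$. Translate $Y$ and $Z$ to have mean zero. Double centering gives
\[
\frac1{n^2}\sum_{i,j}|\ip{y_i}{y_j}-\ip{z_i}{z_j}|\le C\delta,\qquad|\tr\Sigma_Y-\tr\Sigma|\le C\delta,
\]
where $\Sigma_Y$ and $\Sigma$ are the covariances of $Y$ and $Z$. By \eqref{count}, $\Sigma\succeq cI$.

Let $A=\frac1n\sum_jy_j(\Sigma^{-1}z_j)^T$ be the least squares regression of $Y$ on $Z$. Then
\[
A^*y_i-z_i=\frac1n\sum_j\Sigma^{-1}z_j\big(\ip{y_j}{y_i}-\ip{z_j}{z_i}\big),\qquad
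A^*A-I=\frac1n\sum_i(A^*y_i-z_i)(\Sigma^{-1}z_i)^T .
\]
Hence $\frac1n\sum_i\|A^*y_i-z_i\|\le C\delta$, and $A$ is within $C\delta$ of a linear isometry $V$. The residual covariance $\Sigma_Y-A\Sigma A^*$ is positive semidefinite with trace at most $C\delta$, so $\|\Sigma_Y-V\Sigma V^*\|\le C\delta$.

As the error is bounded, we may assume that $\delta$ is small. The operator $V\Sigma V^*$ has $d$ eigenvalues at least $c$, and the others vanish. By the $\sin\theta$ theorem of \citet{dk}, there is an isometry $W$ of $\R^d$ onto the top $d$-dimensional eigenspace of $\Sigma_Y$ with $\|W-V\|\le C\delta$. The $W^*y_i$ are the principal component scores up to an orthogonal map, and $\frac1n\sum_i\|W^*y_i-z_i\|\le C\delta$.
\end{proof}

\subsection{Lengths of chords}\label{sec:chords}

For $z,z'\in D$, write $h=z-z'$ and $m=(z+z')/2$. We look for maps $F:D\to\ell_2$ such that, for all $z,z'$,
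\begin{align}
\big|\|F(z)-F(z')\|^2-\|h\|^2+\tfrac1{12}Q_m(h)\big|&\le\kappa\|h\|^4+\Lambda\|h\|^6,\label{chord}\\
\|F(z)-F(z')\|^2&\ge(1-\lambda^{-2})\|h\|^2 .\label{spread}
\end{align}

\begin{lem}\label{lem:chord}
Let $F$ be $C^3$. Suppose that, for all $z\in D$ and all unit vectors $v$,
\[
\|\d_vF\|=1,\qquad\big|\|\d_v^2F\|^2-Q_z(v)\big|\le\kappa,\qquad\|\d_v^3F\|\le T .
\]
Then \eqref{chord} holds with $\Lambda=C(1+T^2)$.
\end{lem}

\begin{proof}
The curve $\gamma(t)=F(z'+th)$ has constant speed $\|h\|$. Integrating over $[0,1]^2$, we get
\[
\|h\|^2-\|\gamma(1)-\gamma(0)\|^2=\frac12\iint\|\gamma'(t)-\gamma'(u)\|^2=\iint\big(\min(t,u)-tu\big)\ip{\gamma''(t)}{\gamma''(u)} .
\]
The inner product is within $T^2\|h\|^6$ of $\frac12(\|\gamma''(t)\|^2+\|\gamma''(u)\|^2)$. Up to an error $\kappa\|h\|^4+C\|h\|^6$, the quantity $\|\gamma''(t)\|^2$ equals $Q_m(h)$ plus a multiple of $t-\frac12$. The weight is nonnegative, has integral $1/12$, and is invariant under $(t,u)\mapsto(1-t,1-u)$. The linear terms therefore drop out.
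\end{proof}

\begin{lem}\label{lem:feasible}
There is $C_1$, depending only on $\phi$ and $D$, with the following property. Suppose that $F$ satisfies \eqref{chord} and \eqref{spread}, and that
\[
\eta:=C_1\big(\kappa r^2+(1+\Lambda)r^4\big)\le\eps/2 .
\]
Then $Y_F=(\sqrt{1-\eta}\,F(z_i))_i$ belongs to $\cY(\eps)$, and $\cE(Y_F)\ge\cE(Z)-C(\eta+\lambda^{-2})$. Every solution of MVU with slack $\eps$ has error at most $C(\eta+\lambda^{-2}+\tau)$.
\end{lem}

\begin{proof}
By Lemma~\ref{lem:chord}, $\phi$ itself satisfies \eqref{chord} with $\kappa=0$ and $\Lambda=C$. For neighbors, the ratio $\|F(z_i)-F(z_j)\|^2/\|x_i-x_j\|^2$ thus lies in $[1-\eta,1+\eta]$, which gives feasibility. The energy bound follows from \eqref{spread}, and the error bound from Lemma~\ref{lem:energy}.
\end{proof}

The map $F(z)=z$ has $\kappa=C$, $\Lambda=0$ and $\lambda=\infty$. Therefore
\begin{equation}\label{always}
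\text{for every $M$, MVU is consistent when }\eps\ge Cr^2 .
\end{equation}

In the next two subsections we construct, for every $\lambda$ above some constant $\lambda_0\ge1$, a map satisfying \eqref{chord} and \eqref{spread} with $\kappa=0$ and $\Lambda=C\lambda^2$. This proves \eqref{upper}. Indeed, choose
\begin{equation}\label{lambda}
\lambda^2=c\min(\eps,r^2)/r^4
\end{equation}
with $c$ small. If $\lambda\ge\lambda_0$, then $\eta\le\min(\eps,r^2)/2$ and Lemma~\ref{lem:feasible} gives \eqref{upper}. Otherwise $\eps\le Cr^4$, and \eqref{upper} holds because the error is bounded.

\subsection{Flat normal bundle}

For the Swiss roll, we wind the same sheet $\lambda$ times more tightly and append it with weight $1/\lambda$. The general form of this deformation is the spectral parameter familiar from integrable geometry \citep{fp}.

Let $V(z)$ be the orthogonal matrix whose columns are $\d_1\phi,\dots,\d_d\phi$ followed by the normal frame. The skew-symmetric matrices $\Omega_a=V^T\d_aV$ have vanishing tangent--tangent and normal--normal blocks. They satisfy
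\[
(\d_a\Omega_b-\d_b\Omega_a)+[\Omega_a,\Omega_b]=0 .
\]
The first term is block off-diagonal and the second is block diagonal, so both vanish. The matrices $\lambda\Omega_a$ then satisfy the same equation. By Frobenius' theorem, there is an orthogonal-valued $V_\lambda$ with $\d_aV_\lambda=\lambda V_\lambda\Omega_a$.

For $a,b\le d$, the $b$th column of $\Omega_a$ is $V^T\d_{ab}\phi$, which is symmetric in $a$ and $b$. Hence the first $d$ columns of $V_\lambda$ are the partial derivatives of a map $\phi_\lambda$. For unit $v$,
\[
\|\d_v\phi_\lambda\|=1,\qquad\d_v^2\phi_\lambda=\lambda V_\lambda V^T\d_v^2\phi,\qquad\|\d_v^3\phi_\lambda\|\le C\lambda^2 .
\]
The map $F(z)=\big(\sqrt{1-\lambda^{-2}}\,z,\ \phi_\lambda(z)/\lambda\big)$ satisfies \eqref{spread}, and Lemma~\ref{lem:chord} applies with $\kappa=0$ and $T=C\lambda$.

\subsection{Nondegenerate curvature}\label{sec:kernel}

\citet[Th.~2.C]{gromov} shows that, in sufficiently high codimension, a flat embedding can be approximated by isometric $C^2$ embeddings whose quartic form is prescribed in the interior of $\cC$. We need a sharp quantitative bound on the next term of the chord expansion, and we obtain it by writing down a Gram kernel directly. The construction uses only that $z\mapsto Q_z$ is smooth and interior to $\cC$.

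\medskip\noindent{\em Moments.}
To an even function $\rho\ge0$ on $\R^d$, associate the triple of forms
\[
\mu(\rho)=\Big(\int\rho(\xi)\,d\xi,\ \int(\xi\cdot v)^2\rho(\xi)\,d\xi,\ \int(\xi\cdot v)^4\rho(\xi)\,d\xi\Big).
\]
Let $\cK$ be the convex cone of triples obtained from smooth, compactly supported $\rho$. Its dual consists of the nonnegative polynomials $P=P_0+P_2+P_4$, with $P_k$ homogeneous of degree $k$.

Choose $\sigma>0$ such that $Q_z-3\sigma^4\|v\|^4\in\cC$ for all $z\in D$, and let $\mu_z=(1,\sigma^2\|v\|^2,Q_z)$. A nonzero $P$ in the dual cone has $P_4\ge0$. With $N$ a standard Gaussian vector, its value at $\mu_z$ is
\[
\mathbb E\,P(\sigma N)+\ip{P_4}{Q_z-3\sigma^4\|v\|^4}>0 .
\]
So $\mu_z$ is interior to $\cK$. By compactness of $D$, so is $\mu_z-\mu(\rho_0)$, where $\rho_0(\xi)=c(1+\|\xi\|)^{-d-7}$ with $c$ small.

Any interior point of $\cK$ has positive coordinates in some basis made of elements of $\cK$. Using a smooth partition of unity by squares, we get finitely many $a_j\in C_c^\infty(\R^d)$ and even nonnegative $\rho_j\in C_c^\infty(\R^d)$ such that
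\begin{equation}\label{moments}
\mu_z=\mu(\rho_0)+\sum_{j\ge1}a_j(z)^2\mu(\rho_j),\qquad z\in D .
\end{equation}
Let $k_j(h)=\int e^{i\xi\cdot h}\rho_j(\xi)\,d\xi$, and for $\omega\ge1$ define the real symmetric kernel
\[
\Gamma(z,z')=k_0(\omega h)+\sum_{j\ge1}a_j(m)^2k_j(\omega h).
\]
By \eqref{moments} and $2-2\cos t=t^2-t^4/12+O(t^6)$, we have $\Gamma(z,z)=1$ and
\begin{equation}\label{expansion}
2-2\Gamma(z,z')=\omega^2\sigma^2\|h\|^2-\tfrac1{12}\omega^4Q_m(h)+O(\omega^6\|h\|^6).
\end{equation}

\medskip\noindent{\em Positivity.}
We show that $\Gamma$ is positive semidefinite for large $\omega$, by an argument of G\aa rding type. The function $a_j(m)^2-a_j(z)a_j(z')$ vanishes on the diagonal. On $D\times D$ it therefore equals $\sum_bh_bH_{jb}(z,z')$, with $H_{jb}$ smooth and compactly supported. The kernels $a_j(z)a_j(z')k_j(\omega h)$ are positive semidefinite. It remains to dominate each kernel $H_{jb}(z,z')h_bk_j(\omega h)$ by $(C/\omega)k_0(\omega h)$.

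Take finitely many points $p_l\in D$ and reals $c_l$, and put $S(\xi)=\sum_lc_le^{i\xi\cdot p_l}$. The quadratic form of $k_0(\omega h)$ is $q_0=\int\rho_0(\xi)|S(\omega\xi)|^2d\xi$. Write $H_{jb}(z,z')=\iint\hat H(u,u')e^{iu\cdot z-iu'\cdot z'}du\,du'$, with $\hat H$ rapidly decreasing. The quadratic form to be dominated is
\begin{equation}\label{remainder}
\frac i\omega\iint\hat H(u,u')\int\d_b\rho_j(\xi)\,S(\omega\xi+u)\,\overline{S(\omega\xi+u')}\,d\xi\,du\,du' .
\end{equation}
Since $|\d_b\rho_j(\xi)|\le C\rho_0(\xi)\le C(1+\|u\|)^{d+7}\rho_0(\xi+u/\omega)$, we have
\[
\int|\d_b\rho_j(\xi)|\,|S(\omega\xi+u)|^2d\xi\le C(1+\|u\|)^{d+7}q_0 .
\]
By Cauchy--Schwarz and the decay of $\hat H$, \eqref{remainder} is at most $Cq_0/\omega$ in modulus, as required.

For large $\omega$, we thus have $\Gamma(z,z')=\ip{\Phi(z)}{\Phi(z')}$ for some $\Phi:D\to\ell_2$. Take $\omega=\sigma\lambda$ and $F(z)=\big(\sqrt{1-\lambda^{-2}}\,z,\ \Phi(z)/\omega^2\big)$. Then \eqref{spread} holds, and \eqref{expansion} gives \eqref{chord} with $\kappa=0$ and $\Lambda=C\lambda^2$. This completes the proof of Theorem~\ref{thm:upper}.\qed

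\subsection{Penalized slack}

Because Theorem~\ref{thm:lower} involves only the average stress, it also covers slack variables.

\begin{cor}
For $M$ as in Theorem~\ref{thm:upper} and $\nu=\nu_n\ge0$, maximizing $\cE(Y)-\nu s(Y)$ over $\cY(1)$ is consistent if and only if $\nu r^4\to0$.
\end{cor}

\begin{proof}
Comparing a maximizer $\hat Y$ with $X$ gives $\nu s(\hat Y)\le C$. If $\nu r^4$ is bounded away from zero along a subsequence, so is the error, by Theorem~\ref{thm:lower}. If $\nu r^4\to0$, pick $\eps$ with $r^4\ll\eps\ll\min(r^2,1/\nu)$. The configuration $Y_F$ built above has energy at least $\cE(Z)-o(1)$ and penalty at most $C\nu\eps=o(1)$. So $\cE(\hat Y)\ge\cE(Z)-o(1)$, and we apply Lemma~\ref{lem:energy} to $\cY(1)$.
\end{proof}

\section{Inconsistencies at larger slack}\label{sec:more}

By Theorem~\ref{thm:lower} and \eqref{always}, the slack needed always lies between $r^4$ and $r^2$. We now give three situations where it exceeds $r^4$. The first two proofs borrow from the theory of microlocal defect measures \citep{tartar,gerard} the idea that the energy of fast oscillations is nonnegative and travels along rays. No result of that theory is used.

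Each proof argues by contradiction along a sequence of instances satisfying \eqref{count} with $r\to0$ and $r/r^\dag\to\infty$, for which $\err(Y)\to0$ and $s/r^2\to0$. Along such a sequence, $\|g\|_{H^1(B)}\to0$ by Lemma~\ref{lem:affine}, and $\|g\|_{H^2(B)}$ is bounded by Lemma~\ref{lem:gram}. For a fixed smooth $\chi$, it follows that $\d_{ab}(\chi g)-\chi\d_{ab}f\to0$ in $L^2(B)$. By Lemma~\ref{lem:gram} again, for any quartic form $P$ with symmetric coefficient tensor $(P_{abce})$,
\begin{equation}\label{limit}
\sum_{a,b,c,e}P_{abce}\ip{\d_{ab}(\chi g)}{\d_{ce}(\chi g)}\longrightarrow\chi^2\ip P{Q_z}\quad\text{in }L^1(B).
\end{equation}

\subsection{Threshold $r^2$: an algebraic obstruction}\label{sec:hilbert}

We use two classical results. Every nonnegative quartic form in $d$ variables is a sum of squares of quadratic forms if and only if $d\le3$ \citep{hilbert}. Every real-analytic Riemannian metric in dimension $d$ has, near each point, an analytic isometric embedding in $\R^{d(d+1)/2}$ \citep{janet,cartan}. The algebraic link between the Gauss equation of a flat submanifold and sums of squares also appears in \citet{morvan}.

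\begin{thm}\label{thm:hilbert}
\begin{enumerate}
\item[(i)] If $Q_z\notin\cC$ for some $z\in D$, there is $c>0$ such that $s(Y)\le cr^2$ implies $\err(Y)\ge c$. So \eqref{always} is sharp for $M$, up to the constant.
\item[(ii)] If $Q_z\in\cC$ for all $z\in D$, then for every fixed $a>0$, MVU with slack $ar^2$ has error $O(r^2)$.
\item[(iii)] Case (i) never occurs for $d\le3$. For every $d\ge4$, it occurs for some analytic $M\subset\R^{d(d+2)}$.
\end{enumerate}
\end{thm}

\begin{proof}
(i) There are a nonnegative quartic $P$ and a ball $B$ in the interior of $D$ on which $\ip P{Q_z}<0$. Let $\chi\ne0$ be smooth and supported in $B$. If the claim fails, \eqref{limit} holds along some sequence. By Plancherel's theorem, the integral of its left-hand side is $\int P(\xi)\|\widehat{\chi g}(\xi)\|^2d\xi\ge0$. The integral of its right-hand side is negative, a contradiction.

(ii) For $t>0$, the form $Q_z+t\|v\|^4$ is interior to $\cC$, since $\ip P{\|v\|^4}=\mathbb E\,P(N)/3$. Applying Section~\ref{sec:kernel} to this form gives \eqref{chord} and \eqref{spread} with $\kappa=t/12$ and $\Lambda=C_t\lambda^2$. Choose $t$ small, and then $\lambda=c/r$ with $c$ small. Then $\eta\le ar^2/2$, and Lemma~\ref{lem:feasible} applies.

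(iii) For $d\le3$, Hilbert's theorem and \eqref{pairing} give $\ip P{Q_z}\ge0$ for all nonnegative $P$.

For $d\ge4$, separate a nonnegative quartic from the closed cone of sums of squares. This gives a symmetric $4$-linear form $S$ whose quartic form is not in $\cC$, but which satisfies $\ip{q^2}S\ge0$ for all quadratic $q$. The latter means that $S$ is positive semidefinite on symmetric matrices. So there is a symmetric bilinear map $A$ with values in $\R^{d(d+1)/2}$ such that $S(u,v,u',v')=\ip{A(u,v)}{A(u',v')}$. Define
\[
\psi(z)=\big(z-\tfrac16S(z,z,z,\cdot),\ \tfrac12A(z,z)\big).
\]
Then $\d_v\psi=(v-\frac12S(z,z,v,\cdot),\,A(z,v))$. By the symmetry of $S$, the terms of $\|\d_v\psi\|^2$ that are quadratic in $z$ cancel, leaving
\[
\|\d_v\psi(z)\|^2=\|v\|^2+R_z(v),\qquad R_z(v)=\tfrac14\|S(z,z,v,\cdot)\|^2 .
\]
Let $W$ be an analytic isometric embedding of the metric $\|v\|^2-R_z(v)$ near $0$ in $\R^{d(d+1)/2}$. For $t>0$, set
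\[
\phi(z)=(1+t^4)^{-1/2}\big(\psi(z),\ t^3W(z/t)\big)\in\R^{d(d+2)} .
\]
Since $R_{z/t}=t^{-4}R_z$, we have $\|\d_v\phi\|=\|v\|$ near $0$. Moreover,
\[
Q_0(v)=(1+t^4)^{-1}\big(S(v,v,v,v)+t^2\|\d_v^2W(0)\|^2\big),
\]
which is outside the closed cone $\cC$ for small $t$. Fix such a $t$, and let $D$ be a small ball around $0$.
\end{proof}

\subsection{Threshold $r^3$: a standing wave}

Write points and vectors of $\R^3=\R\times\R^2$ as $z=(t,\bar z)$ and $v=(v_0,\bar v)$. For $j=0,\dots,7$, let
\[
\theta_j=\sqrt2\,\big(\cos\tfrac{j\pi}4,\ \sin\tfrac{j\pi}4\big),\qquad E_j(\bar z)=2^{-1/2}e^{i\theta_j\cdot\bar z}\in\mathbb C=\R^2 .
\]
On $D=[0,1]\times[-R,R]^2$, define
\begin{equation}\label{wave}
\phi(z)=2^{-1/2}\big(z,\ E_0\cos t,\ E_2\cos t,\ E_1\sin t,\ E_3\sin t\big)\in\R^{11} .
\end{equation}
The pairs $(E_0,E_2)$ and $(E_1,E_3)$ are isometric immersions of the plane in the unit sphere of $\R^4$, so $\phi$ satisfies the Isometry assumption.

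\begin{thm}\label{thm:wave}
Let $M$ be given by \eqref{wave}, with $R$ a sufficiently large constant. If $s(Y)\le cr^3$, then $\err(Y)\ge c$. If $\eps\ge Cr^3$, then \eqref{upper} holds.
\end{thm}

The transition is abrupt: as $\eps/r^3$ passes from a small constant to a large one, the error of MVU drops from order $1$ to order $r$.

\begin{proof}
Let $\xi_j=(1,\theta_j)$. Let $a_j(t)=8^{-1/2}\cos t$ for even $j$, and $a_j(t)=8^{-1/2}\sin t$ for odd $j$. Differentiating \eqref{wave} twice gives
\begin{equation}\label{waveQ}
Q_z(v)=\tfrac12v_0^4+3v_0^2\|\bar v\|^2+\sum_ja_j(t)^2(\theta_j\cdot\bar v)^4=\sum_ja_j(t)^2(\xi_j\cdot v)^4 .
\end{equation}

{\em Upper bound.} For $\lambda\ge1$, let $G(z)=\lambda^{-2}\big(a_j(t)e^{i\lambda\xi_j\cdot z}\big)_{j}$. For unit $v$,
\[
\|\d_vG\|^2=\tfrac12\lambda^{-2}\|v\|^2+\tfrac12\lambda^{-4}v_0^2,\qquad
\|\d_v^2G\|^2=Q_z(v)+O(\lambda^{-2}),\qquad\|\d_v^3G\|\le C\lambda .
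\]
The first expression does not depend on $z$, so there is a linear map $A$ with $\|Av\|^2=\|v\|^2-\|\d_vG\|^2$. Then $F(z)=(Az,G(z))$ satisfies \eqref{spread}. By Lemma~\ref{lem:chord}, it satisfies \eqref{chord} with $\kappa=C\lambda^{-2}$ and $\Lambda=C\lambda^2$. With $\lambda$ as in \eqref{lambda}, the term $\kappa r^2$ is at most $Cr^6/\min(\eps,r^2)$. So $\eta\le\min(\eps,r^2)/2$ once $\eps/r^3$ exceeds a large constant, and Lemma~\ref{lem:feasible} gives \eqref{upper}.

\medskip
{\em Lower bound.} By \eqref{waveQ}, curvature passes from the even directions to the odd ones as $t$ grows. We show that conservation of energy prevents a nearly flat configuration from doing the same. Let $\nabla$ and $\Delta$ act on $\bar z$, and let $L=2\d_t^2-\Delta$. Then $L\phi=0$.

Fix nonzero functions $\beta\in C_c^\infty((0,1))$ and $\chi_0\in C_c^\infty((-1,1)^2)$ with values in $[0,1]$. Put $\chi(\bar z)=\chi_0(\bar z/R)$, and let $B$ be a box in the interior of $D$ containing the support of $\beta\chi$. Below, $C_0$ denotes constants that do not depend on $R$.

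Suppose that, for fixed $R$, we have $\err(Y)\to0$ and $s/r^3\to0$ along a sequence. By Lemma~\ref{lem:gram}, with norms taken over $B$,
\[
\|g\|_{H^2}\le C_0R+o(1),\qquad\|Lg\|_{L^2}^2\le C(s/r^2+r^4)=o(r),\qquad\|g\|_{H^3}^2=O(1/r).
\]
Let $u=\chi g$. Then $Lu=\Psi_1+\Psi_2$, where $\Psi_1=\chi Lg$ and $\Psi_2=-2\nabla\chi\cdot\nabla g-(\Delta\chi)g$. Since $\|g\|_{H^1}\to0$ and $\|\nabla\chi\|_\infty\le C_0/R$, we have, in $L^2(B)$,
\begin{equation}\label{waveest}
\|u_t\|+\|Lu\|\to0,\quad\|\Delta u\|=O(1),\quad\|\Psi_1\|\,\|\Delta u_t\|\to0,\quad\|\nabla\Psi_2\|\,\|\nabla u_t\|\le C_0R+o(1).
\end{equation}

For $\xi\in\R^2$, let $P(\xi)=\operatorname{Re}\,(\xi^{(1)}+i\xi^{(2)})^4$. Using the unitary Fourier transform in $\bar z$, define the symmetric form
\[
[V,W]=\operatorname{Re}\int_{\R^2}\frac{P(\xi)}{\|\xi\|^2}\ip{\hat V(\xi)}{\hat W(\xi)}\,d\xi .
\]
As $|P(\xi)|\le\|\xi\|^4$, its modulus is at most $\|V\|\|\Delta W\|$, and also at most $\|\nabla V\|\|\nabla W\|$, with norms in $L^2(\R^2)$. Let $J(t)=[-\Delta u,u]$ and $H(t)=2[u_t,u_t]+J(t)$. Differentiating in $t$, we find
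\[
H'=2[Lu,u_t],\qquad 2J=H-2[u_t,u]'+[Lu,u] .
\]
Multiply the second identity by $\beta'$, integrate by parts, and use \eqref{waveest}:
\[
2\int\beta'J=-2\int\beta\,[\Psi_1+\Psi_2,u_t]+2\int\beta''\,[u_t,u]+\int\beta'\,[Lu,u]\le C_0R+o(1).
\]

On the other hand, $J=\int P\|\hat u\|^2$. Viewing $P$ as a form on $\R^3$ that ignores the first coordinate, \eqref{waveQ} gives $\ip P{Q_z}=\sum_j4(-1)^ja_j(t)^2=2\cos2t$. By Plancherel's theorem and \eqref{limit},
\[
\int\beta'J\longrightarrow\int\chi^2\int2\beta'(t)\cos2t\,dt=4R^2\int\chi_0^2\int\beta(t)\sin2t\,dt .
\]
This is a positive constant times $R^2$, which contradicts the previous bound when $R$ is large.
\end{proof}

\subsection{No extra dimensions}\label{sec:rank}

The constructions of Section~\ref{sec:upper} leave the ambient space. For hypersurfaces this is unavoidable.

\begin{prp}
Let $p=d+1$. There is $c>0$ such that, if $\eps\le cr^2$, every $Y\in\cY(\eps)$ contained in $\R^p$ has $\err(Y)\ge c$.
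\end{prp}

The configuration behind \eqref{always} lies in $\R^d$. So with the restriction $y_i\in\R^p$ of \citet{acp}, the threshold for the Swiss roll is $r^2$, while for the semidefinite program it is $r^4$.

\begin{proof}
Take $v$, $B$ and $\chi$ as in the proof of \eqref{lower}, and suppose that $\err(Y)\to0$ and $\eps/r^2\to0$ along a sequence. By projecting, we may assume that $f_0$ takes values in $\R^p$.

The square of $T=\det(\d_1f,\dots,\d_df,\d_v^2f)$ is a Gram determinant. By the pointwise bound of Lemma~\ref{lem:gram}, it converges uniformly to $\|\d_v^2\phi\|^2$. Being continuous, $T$ eventually has constant sign on $B$, so $|\int\chi T|$ is bounded away from zero. But $\|g\|_{H^1(B)}\to0$, and the first two derivatives of $f$ are bounded. Hence
\[
\int\chi T=\int\chi\det(\d_1f_0,\dots,\d_df_0,\d_v^2g)+o(1)=-\int(\d_v\chi)\det(\d_1f_0,\dots,\d_df_0,\d_vg)+o(1),
\]
which tends to zero, a contradiction.
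\end{proof}

\section{Discussion}\label{sec:disc}

Several questions are left open.
\begin{itemize}
\item {\em Other thresholds.} Suppose that $Q_z$ stays in $\cC$ but meets its boundary, and that the normal bundle is not flat. In general we know only that slack $O(r^4)$ fails and that any fixed multiple of $r^2$ succeeds. Theorem~\ref{thm:wave} shows that the answer can lie strictly in between. Are $2$, $3$ and $4$ the only possible exponents?

\item {\em Weaker notions of recovery.} Like \citet{acp}, we measure the error up to rigid motions. Allowing the output to be rescaled does not help in the regime of Proposition~\ref{prp:rigid}, where it is essentially a projection of the data. It might improve the rate $r^4/\eps$.

\item {\em Sparse graphs.} The original algorithm is run with a small, fixed number of nearest neighbors, a regime outside our Sampling assumption. Proposition~\ref{prp:rigid} suggests that sparsity is what allows it to move the data at all. Can equality constraints be consistent on such graphs?

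\item {\em The critical window.} When $\eps/r^4$ tends to a positive constant, we expect a continuum limit in which third derivatives are constrained. For the Swiss roll, it would describe the passage from the rolled to the unrolled sheet.
\end{itemize}

\begin{thebibliography}{99}

\bibitem[Arias-Castro et~al.(2020)]{ajp}
Arias-Castro, E., A.~Javanmard, and B.~Pelletier (2020). Perturbation bounds for Procrustes, classical scaling, and trilateration, with applications to manifold learning. {\em J. Mach. Learn. Res.} 21. arXiv:1810.09569.

\bibitem[Arias-Castro and Pelletier(2013)]{acp}
Arias-Castro, E. and B.~Pelletier (2013). On the convergence of maximum variance unfolding. {\em J. Mach. Learn. Res.} 14, 1747--1770. arXiv:1209.0016.

\bibitem[Cartan(1927)]{cartan}
Cartan, \'E. (1927). Sur la possibilit\'e de plonger un espace riemannien donn\'e dans un espace euclidien. {\em Ann. Soc. Polon. Math.} 6, 1--7.

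\bibitem[Davis and Kahan(1970)]{dk}
Davis, C. and W.~M. Kahan (1970). The rotation of eigenvectors by a perturbation. III. {\em SIAM J. Numer. Anal.} 7, 1--46.

\bibitem[Ferus and Pedit(1996)]{fp}
Ferus, D. and F.~Pedit (1996). Isometric immersions of space forms and soliton theory. {\em Math. Ann.} 305, 329--342.

\bibitem[G\'erard(1991)]{gerard}
G\'erard, P. (1991). Microlocal defect measures. {\em Comm. Partial Differential Equations} 16, 1761--1794.

\bibitem[Gromov(2022)]{gromov}
Gromov, M. (2022). Isometric immersions with controlled curvatures. arXiv:2212.06122. See also {\em Partial Differential Relations}, Springer, 1986, Section 3.1.

\bibitem[Hilbert(1888)]{hilbert}
Hilbert, D. (1888). \"Uber die Darstellung definiter Formen als Summe von Formenquadraten. {\em Math. Ann.} 32, 342--350.

\bibitem[Janet(1926)]{janet}
Janet, M. (1926). Sur la possibilit\'e de plonger un espace riemannien donn\'e dans un espace euclidien. {\em Ann. Soc. Polon. Math.} 5, 38--43.

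\bibitem[Javanmard and Montanari(2013)]{jm}
Javanmard, A. and A.~Montanari (2013). Localization from incomplete noisy distance measurements. {\em Found. Comput. Math.} 13, 297--345.

\bibitem[Morvan(2026)]{morvan}
Morvan, J.-M. (2026). On a conjecture of Elie Cartan concerning the Gauss equation of a flat submanifold. arXiv:2611.24415.

\bibitem[Nash(1954)]{nash}
Nash, J. (1954). $C^1$ isometric imbeddings. {\em Ann. of Math.} 60, 383--396.

\bibitem[Paprotny and Garcke(2012)]{pg}
Paprotny, A. and J.~Garcke (2012). On a connection between maximum variance unfolding, shortest path problems and IsoMap. In {\em AISTATS}.

\bibitem[Puchkin et~al.(2020)]{psst}
Puchkin, N., V.~Spokoiny, E.~Stepanov, and D.~Trevisan (2020). Reconstruction of manifold embeddings into Euclidean spaces via intrinsic distances. arXiv:2012.13770.

\bibitem[Reznick(1992)]{reznick}
Reznick, B. (1992). Sums of even powers of real linear forms. {\em Mem. Amer. Math. Soc.} 96(463).

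\bibitem[Tartar(1990)]{tartar}
Tartar, L. (1990). H-measures, a new approach for studying homogenisation, oscillations and concentration effects in partial differential equations. {\em Proc. Roy. Soc. Edinburgh Sect. A} 115, 193--230.

\bibitem[Tenenbaum et~al.(2000)]{isomap}
Tenenbaum, J.~B., V.~de~Silva, and J.~C. Langford (2000). A global geometric framework for nonlinear dimensionality reduction. {\em Science} 290, 2319--2323.

\bibitem[Weinberger and Saul(2006)]{ws}
Weinberger, K.~Q. and L.~K. Saul (2006). Unsupervised learning of image manifolds by semidefinite programming. {\em Int. J. Comput. Vis.} 70, 77--90.

\bibitem[Weinberger et~al.(2004)]{wss}
Weinberger, K.~Q., F.~Sha, and L.~K. Saul (2004). Learning a kernel matrix for nonlinear dimensionality reduction. In {\em ICML}.

\bibitem[Wendland(2005)]{wendland}
Wendland, H. (2005). {\em Scattered Data Approximation}. Cambridge University Press.

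\bibitem[Zhu et~al.(2010)]{zsy}
Zhu, Z., A.~M.-C. So, and Y.~Ye (2010). Universal rigidity and edge sparsification for sensor network localization. {\em SIAM J. Optim.} 20, 3059--3081.

\end{thebibliography}
\end{document}
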